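# The number and accuracy of solves needed for time-consistency under iterated risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami and Morimura showed that minimizing an iterated risk measure is time-consistent when its one-step risk measures are strictly monotone, and that it can be time-inconsistent otherwise. We determine how far this result can be improved by changing the problem given to the solver. A procedure may choose arbitrary objectives and constraints adaptively, but it sees the finite, $N$-period Markov decision process only through the solver's answers.

With an exact solver, a deterministic procedure needs exactly $d$ solves to find a policy that remains optimal, where $d-1$ of the first $N-1$ one-step risk measures are not strictly monotone. For iterated conditional tail expectation, $d=N$.

With an inexact solver, strict monotonicity no longer marks the boundary. Normalize costs and objectives to $[0,1]$, and ask for a Markovian policy whose expected regret is at most $\varepsilon$ at every time. For the iteration of any law-invariant coherent risk measure other than expectation, the largest tolerance that $k$ solves can afford is $N^{-(\lceil 1/\varepsilon\rceil-1)/k+o(1)}$, for fixed $k$ and $\varepsilon$. For history-dependent policies and one solve, we determine the exponent within a factor $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

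## 1 Introduction

A planner gives a multi-period problem to a solver and starts to follow the policy that it returns. Later she checks whether the rest of the policy is still optimal. The check can fail because the solver broke a tie badly, or because it stopped slightly short of the optimum. Could she have prevented both failures by posing a better problem?

Osogami and Morimura [11] call an optimization problem time-consistent if each of its optimal policies stays optimal as time passes. They identify a property of the objective, optimality-consistency, that guarantees this for unconstrained problems. An iterated risk measure (RM) has the property when its one-step RMs are strictly monotone. Iterated conditional tail expectation (ICTE) does not, and they show that minimizing it can be time-inconsistent.

Their results suggest two improvements. The failure of ICTE comes from ties, so a well-chosen secondary objective might remove it. Also, solvers are inexact, so one would like nearly optimal policies to stay nearly optimal. We find the limit of each improvement among formulations that are chosen without knowing the decision process.

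First, each period without strict monotonicity, except the last, costs a deterministic procedure exactly one more solve (Theorem 1). Thus no two-stage tie-breaking rule repairs ICTE over three periods, and no fixed number of stages repairs it for all horizons. We assume no continuity or measurability of the objectives.

Second, consider the iteration of a law-invariant coherent RM other than expectation, with costs and objectives in $[0,1]$. Even if it is optimality-consistent, an optimization error exponentially small in $N$ can produce almost maximal regret (Section 3). A different objective keeps the expected regret below $\varepsilon$ while tolerating an error of order $N^{-\kappa}$, where $\kappa=\lceil1/\varepsilon\rceil-1$. For Markovian policies, no objective has a better exponent (Theorem 2). For example, a regret of $0.1$ requires tolerance $N^{-9+o(1)}$. For history-dependent policies and small $\varepsilon$, the exponent is still at least of order $1/(\varepsilon\log(1/\varepsilon))$ (Theorem 3). In contrast, expectation and the entropic RM allow a tolerance independent of $N$.

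## 2 Background: Iterated risk measures

A Markov decision process (MDP) with horizon $N$ has finitely many states and actions at each time, and one initial state. The state at time $n$ is $S_n$, and the cost $X$ is a function of $S_N$. A policy assigns an action to each state. An MDP is a *tree* if each state determines all earlier states and actions, as is assumed in [11]. On a tree, a policy can depend on the whole history. All random variables in an MDP take finitely many values.

**Definition 1** *A one-step RM is a real function $r$ of the distribution of a random variable with finitely many values, such that $r(0)=0$, $r(Y+a)=r(Y)+a$ for constants $a$, and $r(Y)\le r(Z)$ when $Y\le Z$. It is* strict *if $r(Y)<r(Z)$ whenever $Y\le Z$ and $\Pr(Y<Z)>0$. It is* coherent *if it is subadditive and positively homogeneous.*

Given one-step RMs $r_0,\dots,r_{N-1}$, the iterated RM of a policy $\pi$ is defined by $\rho_N^\pi=X$ and
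$$\rho_n^\pi(s)=r_n\big(\rho_{n+1}^\pi(S_{n+1})\mid S_n=s,\ \pi(s)\big).$$
Let $V_n(s)=\min_\pi\rho_n^\pi(s)$. By monotonicity, backward induction gives a policy $\pi^*$ with $\rho_n^{\pi^*}=V_n$ at all states.

ICTE [6] is the case where each $r_n$ is the mean of the worst fraction $\alpha\in(0,1)$ of the outcomes. This $r_n$ is coherent but not strict. Its average with expectation is both.

**Lemma 1** *A coherent $r$ satisfies $r(Y)\ge\mathsf E[Y]$ for all $Y$. If $r\ne\mathsf E$, then there is a $p\in(0,1)$ such that a Bernoulli variable with mean $p$ has risk $q>p$.*

**Proof:** If the probabilities of $Y$ are rational, represent $Y$ on equally likely atoms. Its cyclic shifts have the same distribution, and their average is the constant $\mathsf E[Y]$. Hence $\mathsf E[Y]\le r(Y)$. In general, make the probabilities rational by moving arbitrarily little mass to the smallest value, and use monotonicity.

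Every $Y$ is a constant plus a nonnegative combination of indicators. If no such $p$ existed, coherence would therefore give $r\le\mathsf E$. ■

## 3 A nearly optimal policy that is time-inconsistent

Let every $r_n$ equal a coherent $r\neq\mathsf E$, and fix $p<q$ as in Lemma 1. A *block* consists of $m$ periods. In each period we toss a coin that shows heads with probability $p$. The block ends in an *exit* if there are at least $m(p+q)/2$ heads. Let
$$\beta=\exp\big(-m(q-p)^2/2\big).$$
An exit is very unlikely, but the iterated RM treats a costly exit as almost certain.

**Lemma 2** *The probability of an exit is at most $\beta$. Suppose that the iterated RM at the end of the block equals $u\in[0,1]$ after an exit, and lies in $[0,u]$ otherwise. Then the iterated RM at the start of the block lies in $[u-\beta,u]$.*

**Proof:** The first claim is Hoeffding's inequality [7], and the upper bound $u$ follows from monotonicity. For the lower bound, we may assume that the value is $0$ when there is no exit.

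If heads leads to value $a$ and tails to value $b\le a$, then the value before the toss is $qa+(1-q)b$. By backward induction, the value at any point is $u$ times the probability of an exit when the remaining coins have bias $q$. At the start, this probability is at least $1-\beta$, again by Hoeffding's inequality. ■

Consider one block with $m=N-1$. After an exit, the cost is $1$. Otherwise, the planner chooses in the last period whether to pay $0$ or $1$. Always paying $1$ has risk $1$, whereas $V_0\ge1-\beta$. So this policy is within $\beta$ of optimal at time 0. With probability at least $1-\beta$, it then pays $1$ where it could have paid nothing.

For instance, let $r$ be the average of the mean and the mean of the worst half. This $r$ is strict, so the problem is time-consistent by [11]. We can take $p=1/2$ and $q=3/4$. With $m=1000$, we have $\beta<3\times10^{-14}$.

## 4 Consistency of a solution procedure

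The example shows that $\rho_0$ is a poor objective for an inexact solver. To ask whether another objective does better, we define the goal and the permitted means.

### 4.1 Consistent policies

**Definition 2** *The expected regret of $\pi$ at time $n$ is*
$$R_n(\pi)=\mathsf E^\pi\big[\rho_n^\pi(S_n)-V_n(S_n)\big].$$
*We call $\pi$ $\varepsilon$-consistent if $R_n(\pi)\le\varepsilon$ for all $n<N$, and consistent if it is $0$-consistent.*

A consistent policy is optimal from every state that it reaches. If minimizing $\rho$ is time-consistent in the sense of [11], then every minimizer of $\rho_0$ is consistent.

Write $e_n(\pi)=\mathsf E^\pi[\rho_n^\pi(S_n)]$. Let $\pi^{[n]}$ be the policy that follows $\pi$ before time $n$ and $\pi^*$ from then on.

**Lemma 3** *The following hold for every $\pi$.*

1. *$e_n(\pi^{[n]})=e_n(\pi)-R_n(\pi)$, and $e_\ell(\pi^{[n]})\le e_\ell(\pi)$ for $\ell\le n$.*
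2. *The last inequality is strict if $R_n(\pi)>0$ and $r_\ell,\dots,r_{n-1}$ are strict.*
3. *If all $r_n$ are coherent, then $e_0(\pi)\ge e_1(\pi)\ge\dots\ge e_{N-1}(\pi)$.*

**Proof:** Both policies give $(S_0,\dots,S_n)$ the same distribution, and $\rho_n^{\pi^{[n]}}=V_n\le\rho_n^\pi$. Monotonicity carries this inequality backward. A strict $r_j$ carries a strict inequality at a reachable state to a reachable predecessor. The last claim follows from $r_n\ge\mathsf E$. ■

### 4.2 Procedures

The *profile* of a policy is the Markov chain that it induces on its reachable states. It includes the names of those states, the actions taken, and the final costs.

An *objective* is any function $f$ from profiles to $[0,1]\cup\{\infty\}$. The value $\infty$ expresses arbitrary constraints. A *solver with tolerance $\eta\ge0$* receives $f$ and returns the profile of any policy $\pi$ with
$$f(\pi)\le\min_{\pi'}f(\pi')+\eta.$$
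When $\eta=0$, the normalization loses nothing, because the real line can be mapped increasingly into $[0,1]$.

**Definition 3** *A $k$-solve procedure knows $N$ and the one-step RMs. It submits at most $k$ objectives, each of which may depend on the earlier answers, and outputs a profile. It is $\varepsilon$-consistent with tolerance $\eta$ if, for every MDP and every solver with tolerance $\eta$, its output is the profile of an $\varepsilon$-consistent policy.*

Procedures are deterministic unless stated otherwise. As in Definition 7 of [11], the formulation must work for all costs and transition probabilities. Our lower bounds concern such formulations and are not statements of computational hardness. An MDP that is known explicitly can be solved by backward induction.

## 5 Bounds on the number and accuracy of solves

### 5.1 Main results

**Theorem 1** *Let $d-1$ be the number of $n\in\{0,\dots,N-2\}$ for which $r_n$ is not strict, and allow arbitrary real costs. A consistent $k$-solve procedure with tolerance $0$ exists if and only if $k\ge d$. The lower bound holds already for trees.*

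Lemma 2 of [11] concerns the necessity of optimality-consistency for the objective itself. Theorem 1 also excludes every refinement of the objective.

**Corollary 1** *Suppose that $d\ge2$, as for ICTE with $N\ge2$. Consider a process of optimization problems in the sense of [11], whose objectives and constraints do not depend on the MDP. It cannot have all of the following properties for every MDP: its problems have optimal solutions, those solutions minimize $\rho_n$, and it is time-consistent.*

**Proof:** Its problem at time 0 would be a consistent one-solve procedure. ■

In the next two theorems, costs lie in $[0,1]$, every $r_n$ equals a coherent $r\ne\mathsf E$, and $\varepsilon\in(0,1)$. We put $\kappa=\lceil1/\varepsilon\rceil-1$, the largest integer with $\kappa\varepsilon<1$.

**Theorem 2** *(a) For all $N$ and $k\ge1$, there is an $\varepsilon$-consistent $k$-solve procedure with tolerance $\binom{N+\kappa}{\kappa}^{-1/k}$.*

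*(b) There are $c>0$ and $N_0$, depending only on $r$ and $\varepsilon$, such that for $N\ge N_0$ every $\varepsilon$-consistent $k$-solve procedure with tolerance $\eta>0$ satisfies*
$$(2+1/\eta)^k\ \ge\ c\,(N/\log N)^{\kappa}.$$
*This also holds for randomized procedures that succeed with probability at least $1/2$.*

For fixed $k$ and $\varepsilon$, the best tolerance is therefore $N^{-\kappa/k+o(1)}$. The exponent does not depend on $r$, or on whether $r$ is strict. For fixed $\varepsilon$ and $\eta\in(0,1)$, the least number of solves is $\Theta(\log N)$.

The MDPs used for (b) are not trees. On trees, (a) still applies, and we lose a logarithmic factor in the exponent of the lower bound.

**Theorem 3** *Let $h=\lceil\log_2(1/\varepsilon)\rceil$, and let $J$ be a positive integer with $4\varepsilon hJ<1$. If a one-solve procedure is $\varepsilon$-consistent with tolerance $\eta$ on all trees, then $\eta=O\big((\log N/N)^J\big)$ as $N\to\infty$. The constant depends only on $r$ and $\varepsilon$.*

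### 5.2 Sufficiency

For Theorem 1, let $t_1=0$, and let $t_2<\dots<t_d$ be the times $n+1\le N-1$ for which $r_n$ is not strict.

**Proof of sufficiency in Theorem 1:** With $d$ solves, minimize $(e_{t_1},\dots,e_{t_d})$ lexicographically. Suppose that the resulting $\pi$ has $R_n(\pi)>0$. Let $t_i$ be the last of these times with $t_i\le n$. Then $r_{t_i},\dots,r_{n-1}$ are strict. By Lemma 3, passing to $\pi^{[n]}$ decreases $e_{t_i}$ and increases no earlier objective, a contradiction. ■

**Proof of Theorem 2(a):** Divide $[0,1]$ into $\kappa+1$ intervals of length at most $\varepsilon$, numbered $0,\dots,\kappa$ from the left. Let $w_n(\pi)$ be the number of the interval containing $e_n(\pi)$. By Lemma 3, the sequence $w(\pi)=(w_0,\dots,w_{N-1})$ is nonincreasing. There are $L=\binom{N+\kappa}{\kappa}$ such sequences.

If $R_n(\pi)>\varepsilon$, then passing to $\pi^{[n]}$ decreases $w_n$ and increases no earlier entry. It thus suffices to minimize the lexicographic rank of $w(\pi)$, which lies in $\{0,\dots,L-1\}$.

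Write the rank with $k$ digits in base $b=\lceil L^{1/k}\rceil$. The $i$th solve minimizes the $i$th most significant digit, divided by $b-1$, subject to the digits already found. Each solve is exact, because $1/(b-1)>L^{-1/k}$. ■

The rank is discontinuous, but a smooth function of $e_0,\dots,e_{N-1}$ does almost as well.

**Proposition 1** *In the setting of Theorem 2, one solve with*
$$f(\pi)=\frac1N\sum_{n=0}^{N-1}(2N)^{(e_n(\pi)-1)/\varepsilon}$$
*is $\varepsilon$-consistent with tolerance $(2N)^{-1/\varepsilon}$.*

**Proof:** Suppose that $R_n(\pi)>\varepsilon$, so that $T=(2N)^{e_n(\pi)/\varepsilon}>2N$. Pass to $\pi^{[n]}$ in the sum $\sum_\ell(2N)^{e_\ell/\varepsilon}$. By Lemma 3, no term with $\ell<n$ increases, and each term with $\ell\ge n$ becomes smaller than $T/(2N)$. The sum falls by more than $T/2>N$, so $f$ falls by more than $(2N)^{-1/\varepsilon}$. ■

For fixed transition probabilities, this $f$ is convex and nondecreasing in the final costs. It therefore preserves the convexity of a multistage stochastic program.

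The assumptions on $r$ in Theorem 2(b) cannot be dropped. For expectation, passing to $\pi^{[n]}$ decreases $\rho_0$ by $R_n(\pi)$, so tolerance $\varepsilon$ suffices. For the entropic RM with parameter $\gamma>0$, we have $\rho_0=\gamma^{-1}\ln\mathsf E[\exp(\gamma\rho_n)]$. The expectation is at most $\exp(\gamma)$ and falls by at least $\gamma R_n(\pi)$. Hence tolerance $\varepsilon\exp(-\gamma)$ suffices for every $N$.

### 5.3 Necessity for an exact solver

We first embed lexicographic minimization in the search for a consistent policy. We write $\prec$ for the lexicographic order.

**Lemma 4** *There is a $w>0$ such that each nonempty finite $A\subseteq[0,w]^d$ has a tree $M(A)$ with the following properties. Its profiles correspond one-to-one to the points $x\in A$. The profile of $x$ does not depend on $A$. Only the profile of the $\prec$-least point of $A$ is consistent.*

**Proof:** For $i<d$, the RM $r_{t_{i+1}-1}$ is not strict. It therefore gives equal risk to some $Y\le Z$ that differ on an atom $\omega_i$ of positive probability. By monotonicity, the risk stays constant as we raise $Y(\omega_i)$ to $Z(\omega_i)$. Taking the midpoint and subtracting a constant, we obtain a variable $Y_i$ with
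$$r_{t_{i+1}-1}\big(Y_i+a\mathbf 1_{\omega_i}\big)=0\qquad\text{for }|a|\le w. \tag{1}$$
One $w>0$ serves for all $i$. Put $b_1=0$ and $b_{i+1}=b_i+Y_i(\omega_i)$.

At time $t_i$, in the state named $(x_1,\dots,x_{i-1})$, the actions are the numbers $x_i$ for which $(x_1,\dots,x_i)$ extends to a point of $A$. For $i<d$, nothing further happens until the transition into time $t_{i+1}$, when an outcome $\omega$ of $Y_i$ is drawn. If $\omega=\omega_i$, the next state is $(x_1,\dots,x_i)$. Otherwise, the cost is fixed at $b_i+x_i+Y_i(\omega)$. The choice of $x_d$ fixes the cost at $b_d+x_d$. Once the cost is fixed, the process idles until time $N$.

The risk of $x$ at its $i$th decision is $b_i+x_i$. This is clear for $i=d$. If it holds for $i+1$, then the risk at time $t_{i+1}$, seen from the $i$th decision, is the random variable
$$b_i+x_i+Y_i+(x_{i+1}-x_i)\mathbf 1_{\omega_i},$$
and (1) gives the claim for $i$.

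All $d$ decisions are reached with positive probability. Thus $x$ is consistent exactly when each $x_i$ is the least available action. ■

Debreu [2] observed that no real function is strictly increasing on the lexicographic square: its vertical segments would yield uncountably many disjoint intervals. We need a version that survives adaptive choices.

Call a subset of $\mathbb R^0$ *large* if it is nonempty. For $j\ge1$, call $D\subseteq\mathbb R^j$ *large* if its section $D_a=\{x:(a,x)\in D\}$ is large for uncountably many $a$. We use two facts.

- **(F1)** If a countable union is large, then so is one of its members. This follows by induction on $j$, since one member must supply a large section for uncountably many $a$.
- **(F2)** If $D\subseteq\mathbb R^j$ is large and $j\ge1$, then $\{x\in D:x\prec y\}$ is large for some $y\in D$. This holds because an uncountable set of reals has an element with uncountably many elements below it.

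**Lemma 5** *Let $D\subseteq\mathbb R^j$ be large, where $j\ge2$, and let $f:D\to[0,1]\cup\{\infty\}$. There are $y\in D$, $a\in\mathbb R$, and a large $D'\subseteq D_a$ such that every $x\in\{a\}\times D'$ satisfies $x\prec y$ and $f(x)\ge f(y)$.*

**Proof:** Say that a rational $t$ *splits* $a$ if $f(a,\cdot)>t$ on a large subset of $D_a$ and $f(a,\cdot)<t$ somewhere in $D_a$.

Suppose that one $t$ splits two numbers $a<a'$. Take a point $y\in D$ with first coordinate $a'$ and $f(y)<t$. Then $D'=\{x\in D_a:f(a,x)>t\}$ has the required properties.

Otherwise, only countably many numbers are split. Choose an unsplit $a$ with $D_a$ large, and let $v$ be the infimum of $f(a,\cdot)$ on $D_a$. For each rational $t>v$, the set where $f(a,\cdot)>t$ is not large. By (F1), the set where $f(a,\cdot)=v$ is large. Applying (F2) to this set gives $y$ and $D'$. ■

**Proof of necessity in Theorem 1:** We answer the objectives without fixing $A$ in advance. After $i$ solves, we hold a finite set $H$ and a set of candidates $C=\{u\}\times D$, where $u\in\mathbb R^i$ and $D\subseteq\mathbb R^{d-i}$ is large. We maintain two properties:

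1. Every candidate precedes every point of $H$.
2. The answers so far are valid for $M(A)$ whenever $A$ is finite and $H\subseteq A\subseteq H\cup C$.

Initially, $H=\emptyset$ and $C=[0,w]^d$. Suppose that $i\le d-2$ and an objective $f$ is submitted. Apply Lemma 5 to $f(u,\cdot)$. Add $(u,y)$ to $H$, replace $C$ by $\{(u,a)\}\times D'$, and answer with a minimizer of $f$ on the new $H$. Both properties are preserved.

After at most $d-1$ solves, there remain two distinct candidates $z$ and $z'$. The answers are valid for both $M(H\cup\{z\})$ and $M(H\cup\{z'\})$. Their only consistent profiles are $z$ and $z'$, respectively, so the procedure fails on one of them. ■

Convexity of the feasible set does not remove this obstruction. The definition of $M(A)$ also makes sense when $A$ is a polytope. The action sets are then intervals, and the costs are affine in $x$. For ICTE, the result is a multistage linear program.

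**Proposition 2** *If $A$ ranges over polytopes and the objectives are lower semicontinuous in $x$, then $d$ solves are still necessary.*

**Proof:** We repeat the argument with a compact box as $D$. Property 2 is now required for polytopes $A$ with $H\subseteq A\subseteq\operatorname{conv}(H\cup C)$.

Write $C=\{u\}\times I\times[\underline b,\bar b]\times Q$ and $F(a,b)=\{(u,a,b)\}\times Q$. By Debreu's observation, there are $(a,b)\prec(a',b')$ in $I\times[\underline b,\bar b)$ with $\min_{F(a',b')}f\le\min_{F(a,b)}f$. Hence $f$ has a minimizer $y\notin F(a,b)$ on
$$P=\operatorname{conv}\big(H\cup F(a,b)\cup F(a,\bar b)\cup F(a',b')\big).$$
For each generator outside $F(a,b)$, the first $i+2$ coordinates lexicographically exceed $(u,a,b)$. The same is therefore true of $y$. So for some $b''\in(b,\bar b]$, the box $\{(u,a)\}\times[b,b'']\times Q$ lies in $P$ and precedes $y$.

Answer $y$, add it to $H$, and take this box as the new $C$. At the end, use $\operatorname{conv}(H\cup\{z\})$ for two distinct candidates $z$. ■

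### 5.4 Necessity for an inexact solver

A strict RM has no exact ties of the form (1). Blocks provide approximate ties instead. In this subsection and the next, we take
$$m=\big\lceil4\ln N/(q-p)^2\big\rceil,\qquad B=\lfloor N/m\rfloor.$$
Then $\beta\le N^{-2}$ and $B=\Theta(N/\log N)$.

**Proof of Theorem 2(b):** Let $\mathcal X$ be the set of nonincreasing sequences in $\{0,1/\kappa,\dots,1\}^B$. It has $\binom{B+\kappa}{\kappa}\ge B^\kappa/\kappa!$ elements. For $z\in\mathcal X$, let $A_z=\{x\in\mathcal X:x\succeq z\}$.

The MDP $M_z$ has $B$ consecutive blocks. At the start of block $i$, the state is $(x_1,\dots,x_{i-1})$. The planner chooses an $x_i$ for which $(x_1,\dots,x_i)$ extends to a point of $A_z$. An exit from this block fixes the cost at $x_i$. All other outcomes lead to the single state $(x_1,\dots,x_i)$. If no block ends in an exit, the cost is $0$. Remaining periods are idle. The profiles correspond to the points $x\in A_z$, and the profile of $x$ does not depend on $z$.

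*Only $z$ is $\varepsilon$-consistent.* By Lemma 2 and backward induction, the risk of $x$ at the start of block $i$ lies in $[x_i-\beta,x_i]$. Suppose that $x\succ z$ first differs from $z$ at $i$. The state $(x_1,\dots,x_{i-1})$ is reached with probability at least $1-N\beta$, and the regret there is at least $1/\kappa-\beta$. Since $1/\kappa>\varepsilon$, the product exceeds $\varepsilon$ for large $N$.

*Each answer reveals little about $z$.* Divide $[0,1]\cup\{\infty\}$ into $G\le2+1/\eta$ ordered classes, namely $\{\infty\}$ and intervals of length at most $\eta$. Given $f$, let the solver find the lowest class that meets $f(A_z)$. It returns the $\prec$-largest element of the whole set $\mathcal X$ whose value lies in that class. This element belongs to $A_z$, because $A_z$ is closed upward. It is thus a valid answer.

For each $f$, at most $G$ answers occur as $z$ varies. A deterministic procedure therefore has at most $G^k$ outputs. For uniformly random $z$, it succeeds with probability at most $G^k/|\mathcal X|$. Averaging gives the same bound for a randomized procedure. Hence $G^k\ge|\mathcal X|/2$. ■

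### 5.5 Extension to history-dependent policies

On a tree, a policy can accept an improvement after some coin histories and refuse it after others. An objective might exploit such policies, so we let the objective guide the construction.

**Proof of Theorem 3:** A successful one-solve procedure must output the solver's answer, since the MDP might consist of that profile alone. So its objective $f$ has the property that every valid answer is $\varepsilon$-consistent. Take $N$ so large that $\beta\le\varepsilon$ and $4\varepsilon hJ+B\beta<1$.

*Labelings.* A *node* of block $i$ is a history of the tosses in blocks $1,\dots,i-1$ that contains no exit. A *labeling* $x$ gives each node $\nu$ a number $x(\nu)\in(0,1]$, nonincreasing along every path. It defines a profile: the action at $\nu$ is named $x(\nu)$, an exit from that block costs $x(\nu)$, and passing all blocks costs $0$. States record all tosses and actions.

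By Lemma 2, the risk at $\nu$ lies in $[x(\nu)-\beta,x(\nu)]$. For a set $U$ of nodes of one block, define its weight under the current labeling by
$$W(U)=\sum_{\nu\in U}\Pr(\nu)\,x(\nu).$$

*Offers.* Given $U$ and $\theta\in(0,1)$, form a tree from the profile of $x$ by adding a second action at each $\nu\in U$. This action leads to the constant label $(1-\theta)x(\nu)$ on $\nu$ and its descendants. Every profile of this tree is again a labeling. A policy that refuses the new action on $U'\subseteq U$ has expected regret at least $\theta W(U')-\beta$ at the start of this block.

If $\theta W(U)\le2\varepsilon$, we keep $x$ and regard all of $U$ as refusing. Otherwise, $x$ is not $\varepsilon$-consistent, and we replace it by a minimizer of $f$ in this tree. We call this a *move*. A move makes $f$ finite and decreases it by more than $\eta$. In either case, the refusing nodes have weight at most $2\varepsilon/\theta$.

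*Resets.* To *reset* $U$, make offers with $\theta=2^{-h},2^{-h+1},\dots,1/2$, each to the nodes of $U$ that have refused so far.

The first offer changes nothing, because $2^{-h}\le\varepsilon$. Each later offer goes to a set of weight at most $4\varepsilon/\theta$, so it removes weight at most $4\varepsilon$. The nodes that refuse all offers have weight at most $4\varepsilon$. Hence the accepting nodes form a set $U^+$ whose new weight is at least the original $W(U)$ minus $4\varepsilon h$.

The labeling is now constant on the subtree of each node of $U^+$. Only labels in the subtrees of $U$ have changed. If originally $W(U)>4\varepsilon$, then at least one move was made.

*Counting moves.* We claim the following for $j\ge1$. Suppose that $U$ lies in block $i$, the labeling is constant on the subtree of each of its nodes, and
$$W(U)>4\varepsilon hj+(B-i)\beta.$$
Then we can make at least $\binom{B-i}{j}$ moves while changing labels only in blocks after $i$.

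To prove this, take $i'=B,B-1,\dots,i+1$ in turn. Let $U_{i'}$ be the descendants of $U$ in block $i'$. Their labels have not yet changed, so
$$W(U_{i'})\ge W(U)-(i'-i)\beta>4\varepsilon hj+(B-i')\beta.$$
Reset $U_{i'}$, which makes at least one move. This proves the claim for $j=1$. For $j\ge2$, follow each reset by applying the claim for $j-1$ to $U_{i'}^+$. The number of moves is at least
$$\sum_{i'=i+1}^{B}\binom{B-i'}{j-1}=\binom{B-i}{j}.$$

Finally, start with all labels equal to $1$, and apply the claim to the root with $j=J$. After the first move, $f$ lies in $[0,1]$. Therefore
$$\Big(\tbinom{B-1}{J}-1\Big)\eta\le1,$$
which proves the theorem. ■

## 6 Related work

The closest work is [11], which introduces optimality-consistency and gives the counterexample for ICTE. Dynamic programming for iterated RMs is developed by Ruszczyński [12]. Shapiro [13] shows the role of strict monotonicity in making the dynamic equations necessary for optimality. Monotone and strictly monotone decompositions of general criteria are treated in [16]. To our knowledge, neither the number of solves nor the tolerance needed by arbitrary replacement objectives has been bounded from below before.

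Ties have also been studied in robust optimization. Iancu and Trichakis [8] use a second solve to obtain a Pareto-efficient solution. De Ruiter, Brekelmans, and den Hertog [4] use a secondary objective in multistage problems, and Delage and Iancu [3] discuss optimal policies that violate Bellman's principle. The sufficiency in Theorem 1 is an elementary construction in this spirit. The necessity shows that consistency, unlike Pareto efficiency, cannot be obtained with a bounded number of solves.

Other remedies change the later problems according to the policy or the MDP. Chow and Pavone [1] update risk limits along the optimal policy. Shapiro and Li [14] construct policy-dependent conditional RMs under which a policy that cannot be uniformly improved is time-consistent. We keep the later criteria fixed.

Several of our tools have classical origins. Lemma 5 extends Debreu's argument [2] to adaptive queries; see Kuhlmann [9] for lexicographic powers of the reals. Sherali [15] studies the replacement of lexicographic objectives by one weighted sum. Ranking profiles so that every improvement lowers the rank is the idea of a generalized ordinal potential [10]. Lemma 2 is a quantitative instance of the known fact that gradual resolution can drive a recursive evaluation toward the worst outcome; see Dillenberger [5].

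## 7 Conclusion

For an exact solver, strict monotonicity determines the cost of consistency: each period before the last in which it fails requires one more solve. For an inexact solver, the distinction disappears from the exponent. Among iterations of one law-invariant coherent RM, only expectation allows a tolerance independent of the horizon. For all the others, the best tolerance with one solve and Markovian policies is $N^{-(\lceil1/\varepsilon\rceil-1)+o(1)}$.

Two questions remain open. On trees, our exponents differ by a factor of order $\log(1/\varepsilon)$, and the lower bound covers only one solve. We have also not determined whether randomization can reduce the number of exact solves in Theorem 1.
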